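# Short Proofs for Individual-Based Stability in Hedonic Diversity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hedonic diversity game (HDG), every agent is red or blue and ranks coalitions by their share of red agents. Boehmer and Elkind (2020) proved that every such game has an individually stable outcome that can be found in polynomial time. They also proved that deciding the existence of a Nash stable outcome is NP-complete, even for strict preferences, and even for dichotomous preferences with at most four approved ratios per agent. We give simpler proofs of both theorems at full strength. For individual stability, we keep their algorithm and replace its case analysis by one invariant, whose preservation uses nothing about colors or ratios. For Nash stability, we give a reduction with two kinds of agents instead of three, and a single verification covers strict and dichotomous preferences.

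## 1 Introduction

Programmers and designers arrive at a hackathon and have to form teams. Some programmers would like to work mostly with designers, some want an even split, and some would rather avoid designers altogether. The designers' tastes vary just as widely. Can the participants be divided so that nobody wants to switch teams? If not, can we at least ensure that anyone who wants to switch would be turned away?

Bredereck, Elkind, and Igarashi (2019) introduced *hedonic diversity games* to model such situations. Our first question asks for a *Nash stable* outcome, and the second for an *individually stable* one. For two classes of agents with arbitrary preferences over ratios, the two central theorems of Boehmer and Elkind (2020) address both: the first question is NP-complete, and the answer to the second is always yes.

**Our Contribution.** We reprove these two theorems. The only external result we use is the NP-completeness of a standard covering problem.

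In Section 3, we prove the hardness of Nash stability. The original reduction has one kind of red agent to fill coalitions and another to chase blue agents who are left uncovered. We make the chasers' favorite ratios unattainable in any stable outcome, which leaves them free to serve as fillers too. The separate fillers disappear, as do the renumbering of the input sets and the two adaptations to strict and dichotomous preferences.

In Section 4, we prove the existence of individually stable outcomes. The algorithm, which grows one coalition and leaves everybody else alone, is due to Boehmer and Elkind. Their proof analyzes its final outcome. It fixes the color with fewer agents willing to form a mixed pair, divides the agents into three groups by whether and when they entered the coalition, and argues separately for the red and the blue late entrants. We instead observe that, once the coalition has been initialized, *every possible deviation leads into it*. Such a deviation harms nobody and opens no new destination elsewhere, so the property persists. No comparison of colors and no classification of agents by their history is needed.

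**Related Work.** Hedonic games go back to Drèze and Greenberg (1980), and the stability notions studied here were developed by Bogomolnaia and Jackson (2002). Bredereck et al. (2019) proved that HDGs with single-peaked preferences have individually stable outcomes. For unrestricted preferences, the only earlier proof we know is that of Boehmer and Elkind. Brandt, Bullinger, and Wilczynski (2023) describe the Boehmer–Elkind algorithm as running deviations from a prepared partition, and our proof adopts this view. They also show that deviations can cycle when they start from the partition into singletons.

Our reduction retains three ideas of Boehmer and Elkind: a blue agent for each element, a ratio for each set, and red agents who chase all-blue coalitions. Red agents with favorite ratio $1/(t+1)$ already occur in the reduction of Bredereck et al. for core stability. Later work sharpens the hardness result. Darmann (2023) lowers the number of approved ratios from four to two, and Ganian et al. (2022) prove parameterized hardness with respect to the size of the smaller class. We neither use nor recover these sharpenings, and our comparisons are with the proofs of Boehmer and Elkind. We also do not revisit their XP algorithm or their results for more than two classes.

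## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. A *hedonic diversity game (HDG)* has a set $N=R\cup B$ of $n$ agents, split into *red* agents $R$ and *blue* agents $B$. The *ratio* of a nonempty coalition $C\subseteq N$ is $|C\cap R|/|C|$. The input lists, for each agent $i$, a weak order $\succeq_i$ on
$$\Theta=\{a/b \;:\; b\in[n],\ 0\le a\le \min(b,|R|)\},$$
and $i$ compares the coalitions containing her by their ratios. In particular, she considers every one-color coalition exactly as good as being alone. Preferences are *strict* if they have no ties. They are *dichotomous* if each agent divides $\Theta$ into approved and disapproved ratios, prefers the former, and is indifferent within each part.

An *outcome* is a partition $\pi$ of $N$, and $\pi_i$ is the part containing $i$. Agent $i$ has an *NS-deviation* to $D\in\pi\cup\{\varnothing\}$ if $D\cup\{i\}\succ_i\pi_i$. This is an *IS-deviation* if also $D\cup\{i\}\succeq_j D$ for all $j\in D$. An outcome without NS-deviations is *Nash stable*, and an outcome without IS-deviations is *individually stable*.

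In Exact Cover by 3-Sets (X3C), we are given three-element sets $A_1,\dots,A_k\subseteq[m]$ and ask whether some of them partition $[m]$. This problem is NP-complete even when each element lies in at most three sets (Garey and Johnson 1979, problem SP2).

## 3 Nash Stability

**Theorem 3.1** (Boehmer and Elkind 2020). *Deciding whether an HDG has a Nash stable outcome is NP-complete. This remains true for strict preferences, and also for dichotomous preferences in which each agent approves at most four ratios.*

*Proof.* An outcome can be checked by testing all agent–coalition pairs, so the problem is in NP. For hardness, take an X3C instance with $k\ge1$ in which each element lies in at most three sets.

**Construction:** The blue agents are the elements $x\in[m]$. The red agents are $r_1,\dots,r_M$, where $M=(3k+1)m$. Put
$$\rho_j=\frac{3j+1}{3j+4},\qquad P=\{\rho_j: j\in[k]\},\qquad P_x=\{\rho_j: x\in A_j\}.$$
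The $\rho_j$ are distinct and lie strictly between $\frac12$ and $1$. Since $3$ and $3j+1$ are coprime:

> $(*)$ A coalition of ratio $\rho_j$ has $3c$ blue and $(3j+1)c$ red members for some integer $c\ge1$.

Choose any preferences of the following form, with an arbitrary order inside each block:
$$
\begin{aligned}
x:&\quad P_x\ \succeq\ 0\ \succ\ \text{all other ratios},\\
r_t:&\quad \tfrac1{t+1}\ \succ\ P\ \succeq\ 1\ \succeq\ \text{all other ratios}.
\end{aligned}
$$
One choice is to make every comparison strict. Another is to let $x$ approve exactly $P_x\cup\{0\}$, which has at most four elements, and to let $r_t$ approve only $\frac1{t+1}$. Both games can be written down in polynomial time.

**Correctness:** $(\Rightarrow)$ Given an exact cover, form a coalition from each of its sets $A_j$ together with $3j+1$ red agents. There are enough red agents, and we leave the remaining ones alone. Each blue agent $x$ now has a ratio in $P_x$, and each red agent has a ratio in $P\cup\{1\}$.

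A blue agent who moves ends up in a coalition with one or four blue members. By $(*)$ its ratio is not in $P$, so she does not gain. A red agent who moves ends up in an all-red coalition, or in one with three blue and $3j+2$ red members. Its ratio exceeds $\frac12$ and, by $(*)$, is not in $P$, so she does not gain either. Thus the outcome is Nash stable.

$(\Leftarrow)$ In a Nash stable outcome, each blue agent $x$ has a ratio in $P_x\cup\{0\}$, or she would leave to be alone. Hence no coalition has a ratio in $(0,\frac12]$, and no red agent has her favorite ratio. It follows that no coalition is all blue: if it had $t$ members, then $t\le m\le M$, and $r_t$ would gain by joining it.

So every coalition with a blue member has some ratio $\rho_j$, and all its blue members lie in $A_j$. By $(*)$ there are at least three of them, so they form exactly $A_j$. These sets partition $[m]$. ∎

## 4 Individual Stability

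For $C\subseteq N$, let $\pi(C)$ be the outcome in which the members of $C$ are together and every other agent is alone. Algorithm 1 is the procedure of Boehmer and Elkind, with its first phase written greedily.

> **Algorithm 1.** Start with $C=\varnothing$.
>
> 1. While some red agent and some blue agent outside $C$ both weakly prefer the ratio $\frac12$ to being alone, add the two to $C$.
> 2. While some agent has an IS-deviation from $\pi(C)$ to $C$, add her to $C$.
> 3. Return $\pi(C)$.

**Theorem 4.1** (Boehmer and Elkind 2020). *Every HDG has an individually stable outcome, and one can be computed in polynomial time.*

*Proof.* Call $C$ *secure* if nobody has an IS-deviation from $\pi(C)$ to $\varnothing$ or to a singleton outside $C$.

*After the first loop, $C$ is secure.* Nobody in $\pi(C)$ is worse off than alone. So a deviation of the forbidden kind cannot create a one-color coalition, and must create a red–blue pair. The members of $C$ already have ratio $\frac12$, so the deviator, like her host, is outside $C$. Both weakly prefer $\frac12$ to being alone, so the first loop would not have stopped.

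*The second loop keeps $C$ secure.* When an agent joins $C$, she gains, the members of $C$ consent, and everybody else stays alone. Thus nobody becomes worse off, and no new singleton appears outside $C$. Any forbidden deviation available afterwards was therefore available before.

At termination, nobody can deviate to $C$, and by security nobody can deviate anywhere else. Every iteration enlarges $C$, so there are at most $n$ iterations, each taking $O(n^2)$ preference comparisons. ∎

The following example uses both loops.

**Example 4.2.** Let $R=\{1,2\}$ and $B=\{3,4\}$, with unlisted ratios ranked last:
$$
1:\ \tfrac23\succ\tfrac12\succ1,\qquad
2:\ \tfrac23\succ1,\qquad
3:\ \tfrac23\succ\tfrac12\succ0,\qquad
4:\ \tfrac12\succ0.
$$
The first loop may choose $C=\{1,3\}$. Agent 4 would like to pair up with agent 2, who refuses. In the second loop, agent 2 joins $C$. Agent 4 would now like to follow, but the members object, so the output is $\{\{1,2,3\},\{4\}\}$.

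**Better-Response Dynamics.** The invariant also shows that the agents need no guidance after the first loop.

**Proposition 4.3.** *In any HDG, let $C_0$ be the coalition produced by the first loop of Algorithm 1. Every sequence of IS-deviations starting from $\pi(C_0)$ has length at most $n-|C_0|$.*

*Proof.* If $C$ is secure, every IS-deviation from $\pi(C)$ adds an outsider to $C$, and the enlarged coalition is secure. Since $C_0$ is secure, the claim follows by induction. ∎

## 5 Conclusions

Each of the two theorems rests on one observation. For Nash stability, a red agent who can never obtain her favorite ratio can fill a coalition while still threatening to leave it. For individual stability, absorbing a singleton into a secure coalition keeps it secure. The latter argument is valid in every hedonic game, and the two colors are needed only to find a first secure coalition. It would be interesting to identify other classes of games in which a secure coalition always exists and can be found efficiently.

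## References

Boehmer, N., and Elkind, E. 2020. Individual-based stability in hedonic diversity games. In *Proceedings of the 34th AAAI Conference on Artificial Intelligence*. Full version: arXiv:1911.08669.

Bogomolnaia, A., and Jackson, M. O. 2002. The stability of hedonic coalition structures. *Games and Economic Behavior* 38(2):201–230.

Brandt, F.; Bullinger, M.; and Wilczynski, A. 2023. Reaching individually stable coalition structures. *ACM Transactions on Economics and Computation* 11. arXiv:2211.09571.

Bredereck, R.; Elkind, E.; and Igarashi, A. 2019. Hedonic diversity games. In *Proceedings of the 18th International Conference on Autonomous Agents and Multiagent Systems*, 565–573. arXiv:1903.00303.

Darmann, A. 2023. Stability and welfare in (dichotomous) hedonic diversity games. *Theory of Computing Systems* 67.

Drèze, J. H., and Greenberg, J. 1980. Hedonic coalitions: Optimality and stability. *Econometrica* 48(4):987–1003.

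Ganian, R.; Hamm, T.; Knop, D.; Schierreich, Š.; and Suchý, O. 2022. Hedonic diversity games: A complexity picture with more than two colors. In *Proceedings of the 36th AAAI Conference on Artificial Intelligence*. arXiv:2202.09210.

Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.
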